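# Distributed Non-Convex Optimization with One-Bit Messages on Arbitrarily Heterogeneous Data: An Optimal Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) trains one model on data spread unevenly over $M$ clients, often through links that carry one bit per coordinate per round. For a smooth global objective with $(\tilde B,\tilde G)$-bounded gradient dissimilarity, Xiang and Su gave the rate $O(\sqrt d\log T/\sqrt T+d\tilde G/\sqrt M)$ when $M$ is large. We determine the optimal guarantee under their assumptions. In high dimension, the number of rounds needed to reach expected gradient norm $\epsilon$ is

$$\Theta\!\left(\frac{L\Delta}{\epsilon^2}\,\log\Big(2+\min\Big\{M,\frac{(\tilde B+\tilde G/\epsilon)^2}{M}\Big\}\Big)\right),$$

where $L$ is the smoothness constant of the global objective and $\Delta$ is the initial gap.

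The upper bound holds for all $d$ and $M$. With no dissimilarity bound and no smoothness bound on the local objectives, our algorithm still converges at the rate $O(\sqrt{L\Delta\log(2M)/T})$, and it extends to mini-batch gradients. The lower bound covers all interactive, randomized first-order protocols.

## 1 Introduction

In FL, clients holding different data minimize their average loss with the help of a parameter server (PS). Compression and heterogeneity interact badly. Near a stationary point, the global gradient is a small average of large local gradients, so a small relative error at each client can overwhelm it.

SignSGD with majority vote [2] sends one bit per coordinate in each direction, but can fail on heterogeneous data. Stochastic signs [3, 4] address this failure. Xiang and Su [1] handle unbounded gradients by tracking the largest local gradient. Their algorithm, Ada-StoSign, has the rate quoted above when $M=\Omega(d^2(1+\tilde B)^2)$. The second term of that rate does not vanish with $T$.

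Other guarantees rely on regularity of the individual clients. With smooth local objectives and bounded gradients, Jiang et al. [5] obtain $O(\sqrt{d/T}+d/\sqrt M)$ in the $\ell_1$ norm and $O((d/T)^{1/4})$ in the $\ell_2$ norm. Jiang, Li and Zhang [6] remove the floor by compressing gradient increments, assuming bounded second moments and mean-squared smoothness at every client. EF21 [7] and MARINA [8] need no dissimilarity bound, but their complexity grows linearly with the local smoothness constants. NEOLITHIC [9] spends several rounds on each gradient and is optimal up to logarithms under local smoothness and bounded heterogeneity. The lower bounds in [9] concern zero-respecting methods with adversarially chosen compressors, so they do not limit a freely designed code.

Uncompressed gradient descent needs none of these local conditions. We ask what they are worth when messages have one bit per coordinate.

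**Contributions.**

- We propose *Residue Gradient Descent (Res-GD)*, in which clients send a random number of the least significant bits of their quantized gradients. Under the assumptions of [1], it removes the error floor, the dimension factors, the factor $\log T$ and the condition on $M$. Its round complexity exceeds that of gradient descent by a factor $O(\log 2M)$ at most, however irregular the local objectives are (Theorem 1).
- The guarantee extends to mini-batch gradients, a case left open for Ada-StoSign. A variant, *Res-Vote*, works with a PS that only takes majority votes.
- We prove a lower bound that matches up to an absolute constant for all $M$, $\tilde B$ and $\tilde G$ (Theorem 3). Its main ingredient is a multiscale entropy bound for interactive summation (Theorem 2).
- For smooth local objectives, the dependence on the local smoothness constant becomes logarithmic, and this is tight up to an additive logarithm (Appendix B.2).

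Recovering a sum from residues goes back to Körner and Marton [10], and to Krithivasan and Pradhan [11] for Gaussian sources. The closest algorithm to ours is that of Bonawitz et al. [12], who combine random rotation with modular wrapping and tune the range from data, without a convergence theorem. We also use variable-length quantization [13], subtractive dithering [14] and a random level in the spirit of [15].

The lower bound uses conditional independence and the entropy power inequality, as do converses in multiterminal source coding [16, 17]. Its hard function builds on the chains of [18, 19]. Related gated chains appear in recent oracle lower bounds [20, 21].

## 2 Problem Setup

The PS and the clients start from $w_0\in\mathbb R^d$ and seek a stationary point of
$$F(w)=\frac1M\sum_{m=1}^M F_m(w),$$
where each $F_m$ is differentiable. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

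1) *Communication.* In each round, every client makes one call to its gradient oracle and sends $d$ bits to the PS, which then broadcasts $d$ bits. All control messages count toward this budget.

2) *Participation.* As for Ada-StoSign, all clients participate and none is faulty.

3) *Randomness.* The parties share randomness that is independent of the data. Appendix B.1 gives a deterministic variant.

## 3 Algorithms

**Res-GD.** The algorithm runs in phases. It takes a resolution $s>0$ and an integer $r\ge1$. Let $q_0$ be the least power of two with $q_0\ge2\pi\sqrt M$, and put $\kappa=q_0/(2\pi)\in[\sqrt M,2\sqrt M)$. Write $\lfloor\cdot\rceil$ for rounding to the nearest integer.

An integer $z$ is encoded by a sign bit and the Elias gamma code of $|z|+1$. This prefix code uses at most $2+2\log_2(1+|z|)$ bits. By concavity, sending a vector $z\in\mathbb Z^d$ takes at most
$$3+2\log_2\big(1+\|z\|/\sqrt d\big)\quad\text{rounds.}\tag{1}$$

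> **Algorithm 1: Res-GD.** For phases $k=0,1,\dots$:
>
> 1. Draw independent shared variables $a_i\sim N(0,I_d)$ and $u_{mi}\sim\mathrm{Unif}[-\frac12,\frac12]$, for $i\in[d]$ and $0\le m\le M$. Draw a shared level $J\ge0$ with $\Pr(J=j)=2^{-j-1}$. Set $\lambda=4^J$ and $q=\lambda q_0$.
> 2. For $r$ rounds, client $m$ queries its oracle at $w_k$. Let $g_m$ be the average answer.
> 3. Client $m$ computes $z_{mi}=\big\lfloor\frac{\kappa}{Ms}\langle a_i,g_m\rangle+u_{mi}\big\rceil$ and uploads the residues modulo $q$, taken in $(-q/2,q/2]$. After each round, the PS announces whether all uploads are complete.
> 4. From the residues, the PS computes
> $$y_i=\lambda\sin\Big(\frac{2\pi}{q}\sum_{m=1}^M(z_{mi}-u_{mi})\Big),\qquad b_i=\lfloor y_i+u_{0i}\rceil .$$
> Since $|b_i|\le\lambda+1$, it can broadcast $b$ in $2J+3$ rounds.
> 5. Everyone sets $v=\frac1d\sum_i(b_i-u_{0i})a_i$ and $w_{k+1}=w_k-\frac{s}{48L}v$.

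Large local gradients cancel inside the modular sum. The sum itself may wrap around, but the expected value of $v$ remains a nonnegative multiple of $\sum_m g_m$. Hence no norm needs to be tracked.

**Res-Vote.** Suppose the PS can only broadcast coordinate-wise majorities, with ties read as $+1$. The clients can still count how many of them hold a given bit.

> **Algorithm 2: Res-Vote.** Run Algorithm 1, replacing the communication in steps 3 and 4 as follows. Split the clients into two groups of size at most $\lceil M/2\rceil$. For each group $A$ and each binary digit of $z_{mi}\bmod q$, find the number of ones in $A$ by binary search, for all coordinates $i$ in parallel.
>
> To test whether this number is at least $j\in\{1,\dots,|A|\}$, the members of $A$ vote $+1$ exactly when their digit is one. The first $\lceil M/2\rceil-j$ clients outside $A$ vote $+1$, and the rest vote $-1$.

There are enough clients outside $A$, because $\lceil M/2\rceil-1\le\lfloor M/2\rfloor$. After $2\lceil\log_2(M+1)\rceil\log_2q$ rounds, every client knows $\sum_m z_{mi}\bmod q$ and computes $b$ itself.

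## 4 Main Results

The first three assumptions are those of the Ada-StoSign theorem. The third is optional here.

**Assumption 1 (Lower bound).** $F\ge F^*$ and $F(w_0)-F^*\le\Delta$.

**Assumption 2 (Smoothness).** $F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|^2$ for all $w,w'$.

**Assumption 3 (Bounded dissimilarity).** $\|\nabla F_m(w)-\nabla F(w)\|\le\tilde B\|\nabla F(w)\|+\tilde G$ for all $m,w$.

**Assumption 4 (Mini-batch noise).** Oracle calls use independent samples. A call by client $m$ at $w$ returns an unbiased estimate of $\nabla F_m(w)$ with mean squared error at most $\sigma^2$. Exact gradients correspond to $\sigma=0$.

For $H\in[0,\infty]$, define
$$\Lambda(H)=\log_2\big(2+\min\{M,H^2/M\}\big).$$
Let $w(t)$ be the model held during round $t$. Let $R$ be uniform on $\{1,\dots,T\}$ and independent of the run.

### 4.1 Res-GD and Res-Vote

We first describe a single update.

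**Proposition 1.** Fix $g_1,\dots,g_M$, and put $x=\frac1{Ms}\sum_m g_m$ and $\rho=\|x\|$. Then $\mathbb E v=\psi(\rho)x$ with $\psi(\rho)\ge0$, and
$$\rho^2\psi(\rho)\ge\tfrac14(\rho^{3/2}-1),\qquad \rho\,\psi(\rho)\le2\sqrt\rho,\qquad \mathbb E\|v\|^2\le\tfrac{16}3\rho^{3/2}+\tfrac16 .$$

**Theorem 1.** Let Assumptions 1, 2 and 4 hold, and let $s^2\ge\sigma^2/(Mr)$. For all $d,M,T\ge1$,
$$\mathbb E\|\nabla F(w(R))\|\le C\Big(s+\frac{rL\Delta}{Ts}\Big)$$
in each of the following cases:

- (a) Res-GD with $r\ge\Lambda(\infty)$;
- (b) Res-GD with exact gradients, Assumption 3, and $r\ge\Lambda(\tilde B+\tilde G/s)$;
- (c) Res-Vote with $r\ge\Lambda(\infty)^2$.

**Corollary 1.** Under Assumptions 1, 2 and 4, suitable $r$ and $s$ make Res-GD satisfy
$$\mathbb E\|\nabla F(w(R))\|\le C\sqrt{\frac{L\Delta\log(2M)}{T}}+C\Big(\frac{L\Delta\sigma^2}{MT}\Big)^{1/4}.\tag{2}$$
Res-Vote satisfies (2) with $\log^2(2M)$ in place of $\log(2M)$. With exact gradients and Assumption 3, Res-GD attains $\mathbb E\|\nabla F(w(R))\|\le\epsilon$ once
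$$T\ge C\,\frac{L\Delta}{\epsilon^2}\,\Lambda(\tilde B+\tilde G/\epsilon).\tag{3}$$

### 4.2 Lower Bound

We allow the algorithm more power. In a *$Q$-query protocol*, each client may make $Q$ adaptive queries per round, at arbitrary points, to the exact oracle $w\mapsto(F_m(w),\nabla F_m(w))$. It then writes $d$ bits on a board that everyone reads at the end of the round. Memory, computation and shared randomness are unrestricted. After $T$ rounds, a designated client outputs $\hat w$. The case $Q=1$ includes the exact-gradient model of Section 2.

The first result says that interaction does not make a small sum of large vectors cheap to locate.

**Theorem 2.** Let $c_1=10^{-4}$ and let $N_0$ be a large absolute constant. Suppose $0<\theta\le1$, $N:=M\theta^2\ge N_0$ and $D\ge N_0$. Let $X_1,\dots,X_M\in\mathbb R^D$ have joint density proportional to
$$\exp\Big(-\frac1{2\theta^2}\sum_m\|x_m\|^2-\frac12\Big\|\sum_m x_m\Big\|^2\Big).\tag{4}$$
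Client $m$ holds $X_m$. The clients run a deterministic interactive protocol with fixed message lengths, in which each writes at most $c_1D\log N$ bits on the board. Each client then forms a list of at most $\ell$ points from the board and its own input, where $\log(M\ell+1)\le c_1D$.

The probability that some listed point is within $\sqrt D/10$ of $\sum_m X_m$ is at most $1/10$.

We embed order $L\Delta/\epsilon^2$ such problems in one objective, so that they must be solved in sequence.

**Theorem 3.** Let $M\ge1$, $\tilde B,\tilde G\ge0$ and $L\Delta\ge C\epsilon^2$, and put $H=\tilde B+\tilde G/\epsilon$. Suppose that $Q=1$, or that $Q$ is arbitrary and $\min\{M,H^2/M\}\ge C$. Let
$$d\ge C\,\frac{L\Delta}{\epsilon^2}\log\frac{2MQL\Delta}{\epsilon^2}.$$
For every $Q$-query protocol with
$$T\le c\,\frac{L\Delta}{\epsilon^2}\,\Lambda(H)$$
rounds, some instance satisfying Assumptions 1–3 has $\mathbb E\|\nabla F(\hat w)\|>\epsilon$. In this instance, $\nabla F$ is $L$-Lipschitz and each $\nabla F_m$ is $(1+H)L$-Lipschitz.

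**Remark 1.** (1) Theorem 3 matches (3). Heterogeneity costs a constant factor while $H\le\sqrt M$. The cost then grows as $\log(2+H^2/M)$ and stops growing at $H=M$. Thus $\tilde G/\sqrt M$, the scale of the error floor in [1], is the accuracy at which a logarithmic cost begins.

(2) Without Assumption 3, both terms of (2) are optimal in high dimension. The first is covered by Theorem 3 with $H=M$. For the second, Arjevani et al. [19] show that, for $\epsilon^2\le cL\Delta$ and large $d$, every randomized method needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ oracle calls under Assumptions 1, 2 and 4. A run of $T$ rounds makes only $MT$ calls. The faster stochastic rate in [6] uses a stronger oracle assumption.

(3) We make no claim of Byzantine resilience or privacy, which [1] studies for a separate algorithm under bounded gradients. A phase costs each client $O(d^2)$ arithmetic operations for the projections. The optimal complexity for a majority-only PS remains open: without Assumption 3, our bounds on its rounds differ by a factor $\log(2M)$.

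## Appendix A. Comparisons with [1]

The table uses exact gradients and suppresses $L$ and $\Delta$.

| | Ada-StoSign [1] | Res-GD | Res-Vote |
|---|---|---|---|
| Rate | $\frac{\sqrt d\log T}{\sqrt T}+\frac{d\tilde G}{\sqrt M}$ | $\sqrt{\frac{\log 2M}{T}}$, refined by (3) | $\frac{\log 2M}{\sqrt T}$ |
| Number of clients | $\Omega(d^2(1+\tilde B)^2)$ | Any | Any |
| Assumption 3 | Required | Optional | Not needed |
| Lipschitz local gradients | Used in the norm-tracking analysis | Not needed | Not needed |
| Aggregation | Majority vote | Modular sum | Majority vote |
| Shared randomness | No | Yes | Yes; see B.1 |

## Appendix B. Additional Analysis

We use the bound $\|\nabla F(w)\|^2\le2L(F(w)-F^*)$. It follows from Assumptions 1 and 2 with $w'=w-\nabla F(w)/L$.

### B.1 Majority Votes without Randomness

**Proposition 2.** Under Assumptions 1 and 2 with exact gradients, a deterministic protocol with a majority-only PS satisfies
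$$\frac1T\sum_{t=1}^T\|\nabla F(w(t))\|^2\le \frac{CL\Delta\log(2M)\log(2MdT)}{T}.$$

*Proof.* Let $q$ be the least power of two above $6M\sqrt{dT}$. Put $r=2\lceil\log_2(M+1)\rceil\log_2q$, $K=\lceil T/r\rceil$ and $s^2=L\Delta/K$.

In phase $k<K$, client $m$ rounds $\sqrt d\,\nabla F_m(w_k)/s$ to the nearest $z_m\in\mathbb Z^d$. In $r$ rounds, the counting procedure of Algorithm 2 gives the centered residue $Z$ of $\sum_m z_m$ modulo $q$. Set $\hat g=sZ/(M\sqrt d)$ and $w_{k+1}=w_k-\hat g/L$.

If $Z=\sum_m z_m$, then $\|\hat g-\nabla F(w_k)\|\le s/2$, and
$$F(w_{k+1})\le F(w_k)-\frac{\|\nabla F(w_k)\|^2}{2L}+\frac{s^2}{8L}.$$
Suppose this held in all earlier phases. Then $F(w_k)-F^*\le2\Delta$, so $\|\nabla F(w_k)\|\le2s\sqrt K$. Each coordinate of $\sum_m z_m$ therefore has magnitude at most $M(2\sqrt{dK}+\frac12)<q/2$. By induction, every phase decodes exactly. Summing gives $\sum_{k<K}\|\nabla F(w_k)\|^2\le3L\Delta$, and multiplying by $r/T$ proves the claim. ∎

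### B.2 Smooth Local Objectives

**Proposition 3.** Let Assumptions 1 and 2 hold with exact gradients and $\epsilon^2\le L\Delta$. If every $\nabla F_m$ is $(1+H)L$-Lipschitz, then expected gradient norm $\epsilon$ is attainable in
$$O\big(L\Delta\epsilon^{-2}\Lambda(H)+\log(2Md)\big)$$
rounds. By Theorem 3, the first term is optimal.

*Proof.* For $H\ge M$, use Corollary 1. Otherwise we send differences, as in [7, 8]. Put $s=c\epsilon$, $K=\lceil L\Delta/s^2\rceil$, $r=\lceil\Lambda(H)\rceil$ and $\gamma_k=\nabla F(w_k)/s$.

Client $m$ rounds each coordinate of $\sqrt{d/M}\,\nabla F_m(w_k)/s$ to an adjacent integer, independently and without bias, obtaining $z_m^k$. The PS maintains $Z^k=\sum_m z_m^k$. The coordinates of $Z^0$ are bounded by $M+\sqrt{2dML\Delta}/s$, so it can be recovered from residues in $O(\log(2MdK))$ initial rounds. Afterwards, clients upload $z_m^k-z_m^{k-1}$.

The PS broadcasts an unbiased rounding $b^k$ of $Z^k/\sqrt M$. Everyone sets $v_k=b^k/\sqrt d$ and $w_{k+1}=w_k-sv_k/L$. Given the past, $v_k$ has mean $\gamma_k$ and variance at most $1/2$. Assumption 2 gives an expected decrease of at least $\frac{s^2}{2L}(\|\gamma_k\|^2-\frac12)$, so
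$$\sum_{k<K}\mathbb E\|\gamma_k\|^2\le\sum_{k<K}\mathbb E\|v_k\|^2\le3K.$$

Local smoothness gives $\|z_m^k-z_m^{k-1}\|/\sqrt d\le2+(1+H)\|v_{k-1}\|/\sqrt M$. Pad each phase to at least $r$ rounds. By (1), its length satisfies $D_k\le Cr(1+\|v_{k-1}\|+\|v_k\|)$, where $v_{-1}=0$.

Output the model at a uniformly random one of the $rK$ rounds after initialization. By Cauchy–Schwarz, its expected gradient norm is at most $\frac{s}{rK}\sum_{k<K}\mathbb E[D_k\|\gamma_k\|]\le Cs\le\epsilon$. ∎

## Appendix C. Proofs

### C.1 Algorithms 1 and 2

**Proof of Proposition 1.** If $u$ is uniform on $[-\frac12,\frac12]$, then $\lfloor t+u\rceil-u-t$ is uniform on the same interval for every real $t$. Since $2\pi/q=1/(\lambda\kappa)$, it follows that
$$y_i=\lambda\sin\frac{\langle a_i,x\rangle+\nu_i}{\lambda},\qquad b_i-u_{0i}=y_i+e_i .$$
Here $\kappa\nu_i$ is a sum of $M$ independent uniforms, $e_i$ is uniform, and $J$ and all the $a_i,\nu_i,e_i$ are independent. In particular, $\nu_i$ is symmetric and $\mathbb E\nu_i^2\le\frac1{12}$.

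Symmetry and Gaussian integration by parts give
$$\mathbb E[v\mid J]=c_\lambda e^{-\rho^2/(2\lambda^2)}x,\qquad c_\lambda=\mathbb E[\cos(\nu_1/\lambda)\mid J]\in[\tfrac{23}{24},1].$$
This vector has norm at most $\min\{\lambda,\rho\}$.

We have $|y_1|\le\min\{\lambda,|\langle a_1,x\rangle+\nu_1|\}$ and $\mathbb E[\langle a_1,x\rangle^2\|a_1\|^2]=(d+2)\rho^2$. Given $J$, the $d$ summands of $v$ are i.i.d. Hence
$$\mathbb E[\|v\|^2\mid J]\le\min\{\lambda,\rho\}^2+\min\{\lambda^2,3\rho^2+\tfrac1{12}\}+\tfrac1{12}\le4\min\{\lambda,\rho\}^2+\tfrac16 .$$

The level satisfies $\Pr(\lambda\ge t)\le t^{-1/2}$ for $t>0$, and $\Pr(\lambda\ge t)\ge\frac12t^{-1/2}$ for $t\ge1$. Integrating the upper bound gives
$$\mathbb E\min\{\lambda,\rho\}\le2\sqrt\rho,\qquad \mathbb E\min\{\lambda,\rho\}^2\le\tfrac43\rho^{3/2}.$$
With $\psi(\rho)=\mathbb E[c_\lambda e^{-\rho^2/(2\lambda^2)}]$, this proves the second and third inequalities. The first is trivial for $\rho<1$. For $\rho\ge1$,
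$$\psi(\rho)\ge\tfrac{23}{24}e^{-1/2}\Pr(\lambda\ge\rho)\ge\tfrac14\rho^{-1/2}.\qquad∎$$

**Proof of Theorem 1.** *Descent.* Condition on $w_k$. Put $\gamma_k=\nabla F(w_k)/s$ and $\xi=x-\gamma_k$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2/(Mrs^2)\le1$. Proposition 1 gives
$$\langle\gamma_k,\psi(\rho)x\rangle\ge\tfrac14(\rho^{3/2}-1)-2\|\xi\|\sqrt\rho\ge\tfrac18\rho^{3/2}-\tfrac14-3.1\|\xi\|^{3/2}.$$
The last step uses $\max_{t\ge0}(2at-t^3/8)=16a^{3/2}/(3\sqrt3)$ for $a\ge0$.

By Assumption 2,
$$F(w_{k+1})\le F(w_k)-\frac{s^2}{48L}\Big(\langle\gamma_k,v\rangle-\frac{\|v\|^2}{96}\Big).$$
Take expectations. Since $\frac18-\frac1{18}\ge\frac1{16}$, and $\mathbb E\rho^{3/2}\ge\|\gamma_k\|^{3/2}$ by Jensen's inequality,
$$\mathbb E[F(w_{k+1})\mid w_k]\le F(w_k)-\frac{s^2}{48L}\Big(\frac{\|\gamma_k\|^{3/2}}{16}-4\Big).$$
Therefore, for every $K$,
$$\sum_{k<K}\mathbb E\|\gamma_k\|^{3/2}\le64K+768L\Delta/s^2.\tag{5}$$

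*Length of a phase.* Let $D_k\ge r$ be the number of rounds in phase $k$. We claim that
$$\mathbb E[D_k\mid w_k]\le Cr(1+\|\gamma_k\|^{1/2}).\tag{6}$$
We have $\mathbb EJ=1$ and $\mathbb E\log_2q\le C\Lambda(\infty)$. In case (a), residues have magnitude at most $q/2$, so (6) follows from (1). In case (c), it follows from the round count of Algorithm 2.

In case (b), put $H=\tilde B+\tilde G/s$. If $H\ge M$, we are in case (a). Otherwise, Assumption 3 gives $\|g_m\|\le s(1+H)(1+\|\gamma_k\|)$. Let $A$ be the matrix with rows $a_i$. For all $m$ simultaneously,
$$\frac{\|z_m\|}{\sqrt d}\le1+\frac{2\|A\|}{\sqrt d}\cdot\frac{(1+H)(1+\|\gamma_k\|)}{\sqrt M}.$$
Taking centered residues does not increase magnitudes, and $\mathbb E\|A\|\le2\sqrt d$ [22, Theorem 7.3.1]. By (1) and Jensen's inequality, the expected upload time is at most $C\Lambda(H)+2\log_2(1+\|\gamma_k\|)$. This proves (6).

*Conclusion.* Suppose $T\ge r$, and put $K=\lceil T/r\rceil\le2T/r$. The first $K$ phases cover the first $T$ rounds. By (6) and (5),
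$$\mathbb E\|\nabla F(w(R))\|\le\frac sT\sum_{k<K}\mathbb E[D_k\|\gamma_k\|]\le\frac{Crs}{T}\sum_{k<K}\mathbb E\big[1+\|\gamma_k\|^{3/2}\big]\le C\Big(s+\frac{rL\Delta}{Ts}\Big).$$
If $T<r$, then $w(R)=w_0$, and $\|\nabla F(w_0)\|\le\sqrt{2L\Delta}\le s+L\Delta/s$ suffices. ∎

**Proof of Corollary 1.** For (2), take
$$r=\Big\lceil\max\Big\{\Lambda(\infty),\ \sigma\sqrt{T/(ML\Delta)}\Big\}\Big\rceil,\qquad s^2=rL\Delta/T.$$
Then $s^2\ge\sigma^2/(Mr)$, and Theorem 1 gives the bound $C\sqrt{rL\Delta/T}$. For Res-Vote, use $\Lambda(\infty)^2$ in place of $\Lambda(\infty)$.

For (3), take $s=c\epsilon$ and $r=\lceil\Lambda(\tilde B+\tilde G/s)\rceil$. Multiplying the argument of $\Lambda$ by a constant changes its value by at most a constant factor. ∎

### C.2 Interactive Summation

Auxiliary notation in C.2 and C.3 is independent of that in C.1.

**Proof of Theorem 2.** Write $S=\sum_m X_m$, let $\Pi$ be the transcript, and let $\mathsf h$ denote differential entropy in nats. By (4), $S\sim N(0,\frac{N}{N+1}I_D)$. Given $S$, the $D$ coordinates are independent, and each has covariance $\theta^2(I_M-\frac1M\mathbf 1\mathbf 1^\top)$ across clients.

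Split the clients into two groups with sizes between $M/3$ and $2M/3$, and let $\mathcal H$ be either group. It suffices to show that the clients outside $\mathcal H$ succeed with probability at most $1/20$. Their lists are functions of $Z=(\Pi,X_{\mathcal H^c})$. Let $\tilde S$ be $S$ plus independent $N(0,I_D/100)$ noise. We will bound $\mathsf h(\tilde S\mid Z)$ from below.

*Step 1: an information budget.* By subadditivity of entropy,
$$\sum_{m\in\mathcal H}I(X_m;\Pi\mid S)\le I(X_{\mathcal H};\Pi\mid S)+\sum_{m\in\mathcal H}\mathsf h(X_m\mid S)-\mathsf h(X_{\mathcal H}\mid S).$$
The first term on the right is at most $Mc_1D\log N$. The remaining terms equal
$$\frac D2\log\frac{(1-1/M)^{|\mathcal H|}}{1-|\mathcal H|/M}\le\frac D2\log3.$$

For $g>0$, define $\Phi_m(g)=I(X_m+g^{-1/2}\Gamma;\Pi\mid S)$, where $\Gamma$ is an independent standard Gaussian vector. By data processing, $\Phi_m$ is nondecreasing and $0\le\Phi_m\le I(X_m;\Pi\mid S)$. Hence, for every $g$,
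$$\frac1{|\mathcal H|}\sum_{m\in\mathcal H}\Phi_m(g)\le3c_1D\log N+\frac{2D}{M}.\tag{7}$$

*Step 2: making a subset of the inputs independent.* Fix $A\subseteq\mathcal H$ of size $n\ge100/\theta^2$. For $m\in A$, take independent $\zeta_m,\zeta'_m\sim N(0,I_D/n)$, also independent of the inputs. Let $\bar\zeta$ be the average of the $\zeta_m$, and define
$$Y_m=X_m-S/n+\zeta_m-\bar\zeta,\qquad W_m=X_m+\zeta'_m/10,\qquad V=(Y_A,X_{A^c}).$$
Then $\sum_{m\in A}Y_m+\sum_{m\notin A}X_m=0$, and
$$n\sum_{m\in A}\|Y_m-X_m\|^2=\|S\|^2+n\sum_{m\in A}\|\zeta_m-\bar\zeta\|^2.$$
So, on the subspace given by this linear constraint, $(X,Y_A)$ has density proportional to
$$\exp\Big(-\frac1{2\theta^2}\sum_{m=1}^M\|x_m\|^2-\frac n2\sum_{m\in A}\|y_m-x_m\|^2\Big).$$

The constraint does not involve $x_A$. Also, the set of inputs that produce a given transcript is a product set, because each message depends only on its sender's input and the earlier board. Thus, given $(V,\Pi)$, the $X_m$ with $m\in A$ are independent, and the law of $X_m$ depends only on $(Y_m,\Pi)$. The same holds for the $W_m$.

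We may realize $\tilde S$ as $\sum_{m\in A}W_m+\sum_{m\notin A}X_m$. The entropy power inequality [23] states that independent vectors in $\mathbb R^D$ with densities satisfy $e^{2\mathsf h(\sum W_m)/D}\ge\sum e^{2\mathsf h(W_m)/D}$. Apply it conditionally on $(V,\Pi)$, followed by the AM–GM inequality. Since $Z$ is a function of $(V,\Pi)$,
$$\mathsf h(\tilde S\mid Z)\ge\mathsf h(\tilde S\mid V,\Pi)\ge\frac D2\log n+\frac1n\sum_{m\in A}\mathsf h(W_m\mid Y_m,\Pi).\tag{8}$$

*Step 3: isolating one scale.* Conditioning reduces entropy, so
$$\mathsf h(W_m\mid Y_m,\Pi)\ge\mathsf h(W_m\mid Y_m,S)-I(W_m;\Pi\mid Y_m,S).$$
The vector $Y_m+S/n$ is an observation of $X_m$ in independent Gaussian noise of precision $g=n^2/(n-1)$. Given $(Y_m,S)$, the vector $X_m$ is therefore Gaussian with precision
$$g+\frac{M}{(M-1)\theta^2}\le\frac{1.01}{0.99}\,n.$$
Hence each coordinate of $W_m$ has conditional variance at least $0.99/n$.

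Two independent Gaussian observations of precisions $g$ and $100n$ are equivalent to one of precision $g+100n$ together with independent noise. By the chain rule,
$$I(W_m;\Pi\mid Y_m,S)=\Phi_m(g+100n)-\Phi_m(g)\le\Phi_m(102n)-\Phi_m(n).$$
Insert these bounds in (8) and average over all $A\subseteq\mathcal H$ of size $n$:
$$\mathsf h(\tilde S\mid Z)\ge\frac D2\log(2\pi e\cdot0.99)-\frac1{|\mathcal H|}\sum_{m\in\mathcal H}\big[\Phi_m(102n)-\Phi_m(n)\big].\tag{9}$$

*Step 4: averaging over scales.* Apply (9) with $n=102^j\lceil100/\theta^2\rceil$, for all $j\ge0$ such that $n\le M/3$. For large $N_0$, there are at least $\frac15\log N$ such $j$. The differences telescope. By (7) and $M\ge N\ge N_0$,
$$\mathsf h(\tilde S\mid Z)\ge\frac D2\log(2\pi e\cdot0.99)-\frac{D}{500}.\tag{10}$$

*Step 5: the lists.* Let $P$ be the success probability of the clients outside $\mathcal H$. Let $\hat S$ be their first successful point, or $0$ if there is none. Given $Z$, it takes at most $M\ell+1$ values. Gaussians maximize entropy for a given second moment, so
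$$\mathsf h(\tilde S\mid Z)\le c_1D+\frac D2\log\Big(\frac{2\pi e}{D}\,\mathbb E\|\tilde S-\hat S\|^2\Big).$$
With (10), this gives $\mathbb E\|\tilde S-\hat S\|^2/D\ge0.98$.

On the other hand, $\|S\|^2/D$ has mean at most $1$ and variance at most $2/D$. Separating the added noise, the success event and the failure event gives
$$\mathbb E\|\tilde S-\hat S\|^2/D\le0.01+0.01+(1-P)+\sqrt{2/D}.$$
Thus $P\le0.04+\sqrt{2/D}\le1/20$. ∎

### C.3 The Hard Instance

The objective has $K$ stages. In stage $k$, the algorithm must place a register $y$ near a *key* $v_k$, of which each client sees only a share. Doing so reveals a *target* $u_k$, and reaching the target opens the next stage.

Write $w=(x_1,\dots,x_K,y)\in(\mathbb R^p)^K\times\mathbb R^D$. Fix smooth, nonnegative, nonincreasing functions $\phi,\chi,\mu$ on $[0,\infty)$, all constant on $[0,0.02]$, such that:

- $\phi=1$ on $[0,0.04]$ and $\phi=0$ on $[0.06,\infty)$;
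- $\chi'\le-1$ on $[0.04,0.06]$ and $\chi=0$ on $[0.08,\infty)$;
- $\mu'\le-1$ on $[0.06,3]$ and $\mu=0$ on $[4,\infty)$.

Fix a smooth $\varrho$ with $0\le\varrho'\le1$ that equals $t$ on $[0,3]$ and is constant on $[4,\infty)$. The map $P(y)=\varrho(\|y\|)y/\|y\|$ is the identity for $\|y\|\le3$. It has norm at most $4$, Jacobian norm at most $1$, and second derivative bounded by an absolute constant. Put $\beta(x)=(\|x\|-1)_+^2$, which is convex with a $2$-Lipschitz gradient.

Take unit vectors $u_k\in\mathbb R^p$ and shares $v_{km}\in\mathbb R^D$, and let $v_k=\frac1M\sum_m v_{km}$. Define
$$\rho_k=\|x_k-u_k\|,\qquad p_0=1,\qquad p_k=\phi(\rho_k),\qquad \omega_k=p_k\prod_{j>k}(1-p_j).$$
For independent Bernoulli trials with parameters $p_0,\dots,p_K$, the weight $\omega_k$ is the probability that trial $k$ is the last success. In particular, $\sum_{k=0}^K\omega_k=1$. Set
$$\begin{aligned}
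E_k(w)&=\langle v_k,P(y)\rangle+\phi(\|y-v_k\|)\,\mu(\rho_k),\\
f(w)&=\tfrac12\|y\|^2+\sum_{k=1}^K\big[\beta(x_k)-C_1\chi(\rho_k)\big]-\sum_{k=1}^K\omega_{k-1}E_k(w),\\
f_m(w)&=f(w)-\sum_{k=1}^K\omega_{k-1}\langle v_{km}-v_k,P(y)\rangle,
\end{aligned}$$
where $C_1=1+2(8+\mu(0))\|\phi'\|_\infty$. The average of the $f_m$ is $f$.

**Lemma 1.** If the values, gradients and Hessians of smooth functions $e_0,\dots,e_K$ are bounded in norm by $b$, then those of $\sum_k\omega_ke_k$ are bounded by $Cb$.

*Proof.* First let the $e_k$ be constants. Then $G=\sum_k\omega_ke_k$ is multilinear in $p_1,\dots,p_K$. Changing trial $i$ affects the last success only if all later trials fail. So, for $i<j$,
$$|\partial_{p_i}G|\le2bP_i,\qquad|\partial_{p_i}\partial_{p_j}G|\le2bP_{ij},\tag{11}$$
where $P_i=\prod_{l>i}(1-p_l)$ and $P_{ij}=\prod_{l>i,\,l\ne j}(1-p_l)$.

We have $\sum_i p_iP_i\le1$ and $\sum_{i<j}p_ip_jP_{ij}\le1$. Indeed, the summands are the probabilities that $i$ is the last success and that $i,j$ are the last two successes. Each $p_i$ is nonnegative with bounded Hessian, so $\|\nabla p_i\|^2\le Cp_i$.

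The gradients $\nabla p_i$ lie in disjoint blocks. Thus $\|\nabla G\|^2\le Cb^2\sum_i p_iP_i^2\le Cb^2$. The block-diagonal part of $\nabla^2G$ has norm at most $Cb$. The remaining part has squared Frobenius norm at most $Cb^2\sum_{i<j}p_ip_jP_{ij}^2\le Cb^2$.

For general $e_k$, use the product rule at a fixed point. Terms that differentiate only the $\omega_k$ are covered by the constant case. Terms that differentiate only the $e_k$ are convex combinations. For unit vectors $a,a'$, the cross term $\sum_k\langle\nabla\omega_k,a\rangle\langle\nabla e_k,a'\rangle$ is covered by the gradient bound with the constants $\langle\nabla e_k,a'\rangle$. ∎

**Lemma 2.** Suppose $\|v_k\|\le2$ and $\|v_{km}-v_k\|\le2b$ for all $k,m$. For an absolute constant $C_2\ge1$:

- (i) $\nabla f$ is $C_2$-Lipschitz, and $f(0)-\inf f\le C_2K$.
- (ii) The gradient and Hessian of $f_m-f$ have norm at most $C_2b$, and they vanish where $\rho_K<0.04$.
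- (iii) $\|\nabla f\|\ge0.04$ wherever $\rho_K\ge0.04$.

*Proof.* The first two terms of $f$ are block separable with Lipschitz gradients, and Lemma 1 handles the last term. Also $f(0)\le0$ and $|E_k|\le8+\mu(0)$, so $f\ge-CK$. This proves (i). Part (ii) follows from Lemma 1, because $p_K=1$ forces $\omega_0=\dots=\omega_{K-1}=0$.

For (iii), let $\partial_k$ denote the derivative in block $k$ along $(x_k-u_k)/\rho_k$. Convexity and $\beta(u_k)=0$ give $\partial_k\beta(x_k)\ge\beta(x_k)/\rho_k\ge0$.

Suppose some $\rho_k\in[0.04,0.06]$. The $\chi$ term contributes at least $C_1$ to $\partial_kf$. By (11), differentiating the weights contributes at least $-(C_1-1)$. The contributions of $\beta$ and $\mu$ are nonnegative. Hence $\partial_kf\ge1$.

Otherwise, every $p_j$ is locally constant with value $0$ or $1$, and $p_K=0$. Let $k-1$ be the last index with value $1$. Then $\rho_k>0.06$, and the last sum in $f$ equals $E_k$ near $w$. There are three cases.

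- If $\|y\|>3$, then $\phi(\|y-v_k\|)$ vanishes locally, and $\|\nabla_yf\|\ge\|y\|-\|v_k\|\ge1$.
- If $\|y\|\le3$ and $\|y-v_k\|\ge0.04$, then $\nabla_yf$ is $y-v_k$ times a scalar that is at least $1$.
- If $\|y-v_k\|<0.04$, then $\partial_kf\ge\beta(x_k)/\rho_k-\mu'(\rho_k)$. This is at least $1$ for $\rho_k\le3$, and at least $(\rho_k-2)^2/\rho_k\ge1/3$ for $\rho_k>3$. ∎

**Proof of Theorem 3.** *The random instance.* Put
$$\alpha=50\epsilon,\qquad K=\Big\lfloor\frac{L\Delta}{\alpha^2C_2^2}\Big\rfloor\ge1,\qquad \theta=\min\Big\{1,\frac{H}{50C_2M}\Big\},\qquad N=M\theta^2 .$$
Let $p=\lfloor d/(2K)\rfloor$ and $D=d-Kp\ge d/2$. The stages are drawn independently. In each, $u_k$ is uniform on the unit sphere and independent of the shares, which are chosen as follows.

- If $N\ge N_0$, draw $(X_m)$ from (4) and set $v_{km}=MX_m/\sqrt D$. Put $r=1+\lfloor\frac{c_1}2\log N\rfloor$.
- If $N<N_0$, set $v_{km}=v_k\sim N(0,I_D/D)$ for all $m$, and put $r=1$. With the constant in the theorem large enough, this case occurs only when $Q=1$.

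In both cases $c\Lambda(H)\le r\le C\log(2M)$. It therefore suffices to treat $T\le rK/2$.

Call the draw *valid* if $\|v_k\|\le2$ and $\|v_{km}-v_k\|\le2M\theta$ for all $k,m$. By Gaussian concentration and the bound on $d$, validity fails with probability at most $K(M+1)e^{-cD}\le1/8$. Define
$$F_m(w)=\frac{\alpha^2C_2}{L}\,f_m\Big(\frac{L(w-w_0)}{\alpha C_2}\Big).$$

For a valid draw, apply Lemma 2 with $b=M\theta$. It gives Assumptions 1 and 2 and the stated Lipschitz constants. Where $\rho_K<0.04$, all local gradients agree. Elsewhere $\|\nabla F\|\ge2\epsilon$, and
$$\|\nabla F_m-\nabla F\|\le\alpha C_2M\theta\le\epsilon H\le\tilde B\|\nabla F\|+\tilde G.$$
So Assumption 3 holds as well. From now on we use the coordinates of $f$.

*Hitting times.* Fix the protocol's randomness. If necessary, extend the protocol arbitrarily to all sequences of oracle answers. Treat its output as a query in round $T+1$.

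A point *hits stage $k$* if $\|x_k-u_k\|\le0.1$ or $\|y-v_k\|\le0.1$. Let $\tau_k$ be the first round in which a query hits a stage with index at least $k$, with $\tau_k=\infty$ if there is none. Put $\tau_0=1$. These times are nondecreasing. Define
$$\mathcal B_k=\{\tau_k\le T+1\ \text{ and }\ \tau_k<\tau_{k-1}+r\}.$$
We claim that $\Pr(\mathcal B_k)\le1/8$.

*A truncated run.* Obtain $f_m^{(k)}$ from $f_m$ by replacing $p_j$, $\chi(\rho_j)$ and $\phi(\|y-v_j\|)$ with zero for all $j\ge k$. It agrees with $f_m$ near every point that hits no stage $j\ge k$. It depends on the stages $j\ge k$ only through the term
$$-p_{k-1}\langle v_{km},P(y)\rangle.\tag{12}$$

Run the protocol on the functions $f_m^{(k)}$. Let $\tau'$ be the first round in which this run hits stage $k-1$, with $\tau'=1$ if $k=1$. The two runs agree before round $\tau_k$. In round $\tau_k$, each client's queries agree up to and including its first hit of a stage $j\ge k$. In particular, $\tau'\ge\tau_{k-1}$. On $\mathcal B_k$, the truncated run therefore hits some stage $j\ge k$ by round $\min\{T+1,\tau'+r-1\}$.

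The truncated run is independent of $u_j$ for $j\ge k$ and of $v_j$ for $j>k$. Each of these vectors lies in any fixed ball of radius $0.1$ with probability at most $e^{-cp}$. So the probability of hitting any of them is at most $2KMQ(T+1)e^{-cp}\le1/40$.

It remains to consider the key $v_k$. Condition on the stages before $k$. For $k\ge2$, the term (12) vanishes near every point that does not hit stage $k-1$. Hence $\tau'$ and the whole history before round $\tau'$ are now fixed.

- If $N\ge N_0$, the messages of rounds $\tau',\dots,\tau'+r-2$, as far as those rounds occur, form a deterministic protocol on the inputs $X_m$. Each client writes at most $(r-1)d\le c_1D\log N$ bits. Its queries through round $\tau'+r-1$ depend only on these messages and its own input. Their $y$-components, multiplied by $\sqrt D$, form a list of at most $\ell=Q(T+1)$ points. The bound on $d$ ensures $D\ge N_0$ and $\log(M\ell+1)\le c_1D$. By Theorem 2, $v_k$ is hit with probability at most $1/10$.
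- If $N<N_0$, then $Q=r=1$. All queries through round $\tau'$ are chosen before any answer depends on $v_k$. They hit $v_k$ with probability at most $M(T+1)e^{-cD}\le1/10$.

Thus $\Pr(\mathcal B_k)\le1/40+1/10=1/8$.

*Conclusion.* Suppose the output hits stage $K$. Then $\tau_K-\tau_0\le T\le rK/2$. Each $k$ for which $\mathcal B_k$ fails contributes at least $r$ to this difference, so at least $K/2$ of the events $\mathcal B_k$ occur. By Markov's inequality, this has probability at most $1/4$.

With probability at least $5/8$, the draw is therefore valid and the output has $\rho_K>0.1$, which gives $\|\nabla F(\hat w)\|\ge2\epsilon$. This holds for every value of the protocol's randomness. By Fubini's theorem, some valid instance satisfies
$$\mathbb E\|\nabla F(\hat w)\|\ge\tfrac58\cdot2\epsilon>\epsilon.\qquad∎$$
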